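\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}[2]{D\big(#1\,\big\|\,#2\big)}
\DeclareMathOperator{\Ent}{Ent}

\title{Random hypergraphs of growing degree:\\ Adjacency matrices and the limits of community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for the Hypergraph Stochastic Block Model (HSBM) see the hypergraph only through its adjacency matrix. We determine how much information about the communities this reduction loses. For a $q$-uniform HSBM with $n$ vertices, growing average degree $d$, any fixed number of blocks and a general probability tensor with bounded signal-to-noise ratio, there is a phase transition at $d=n^{(q-1)/(q+1)}$. Below it, the matrix is as informative as the adjacency tensor. Above it, the matrix is as informative as a Gaussian model that contains only the interactions of order at most two. In the second regime, with two equal communities, the Kesten-Stigum threshold is the exact information-theoretic threshold for reconstruction from the matrix, for every $q$. In the symmetric model, the tensor allows reconstruction at a signal-to-noise ratio exponentially small in $q$. These results follow from a description of a uniformly random hypergraph with a given adjacency matrix, which we prove for marginals of every order.
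\end{abstract}

\section{Introduction}

In the stochastic block model \cite{HLL}, the vertices of a random graph carry hidden labels, and the probability of an edge depends on the labels of its endpoints. Decelle et al.\ \cite{DKMZ} predicted that efficient partial reconstruction of the labels becomes possible at the Kesten-Stigum threshold. For two symmetric communities, this threshold is reached by efficient algorithms \cite{Mas,MNS18,BLM}, and no estimator succeeds below it \cite{MNS15}.

The hypergraph stochastic block model (HSBM) \cite{GD} replaces edges by sets of $q$ vertices. Its Kesten-Stigum threshold was identified by Angelini et al.\ \cite{ACKZ}. It was reached by Pal and Zhu \cite{PZ} for two blocks, by Stephan and Zhu \cite{SZ} for a general probability tensor, and recently in non-uniform models \cite{FSZ}. A point stressed in \cite{SZ} is that the non-backtracking algorithm never reads the adjacency tensor. It needs only the adjacency matrix $A$, which records how many hyperedges contain each pair of vertices. This raises the question of whether anything is lost by passing to $A$.

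For small $q$, the Kesten-Stigum threshold of the symmetric two-block model is information-theoretically tight in wide parameter ranges \cite{GP23,GP24,Gu26}. For $q\geq 7$ and large degree it is not tight \cite{GP24}, because interactions among more than two vertices carry additional information. One might expect the matrix to be blind to these interactions. The analogous question for exact recovery was studied in \cite{KBG,GJ}. However, Bresler, Guo and Polyanskiy \cite{BGP} showed that a sufficiently sparse random hypergraph can be rebuilt from its matrix, so at logarithmic degree nothing is lost. Together with Yao \cite{BGPY}, they then showed that the recovery of the hyperedges of an Erd\H{o}s-R\'enyi hypergraph of degree $n^\delta$ has an all-or-nothing transition at $\delta=(q-1)/(q+1)$. This is the closest earlier work.

In this paper, we show that the information about the communities has a transition at the same density, and we identify it on both sides. If $d\ll n^{(q-1)/(q+1)}$, the matrix retains the interactions of all orders. If $d\gg n^{(q-1)/(q+1)}$, it retains those of order at most two and loses the others, even for estimators with unlimited running time. To our knowledge, this gives the first separation between the weak reconstruction thresholds of the adjacency matrix and of the adjacency tensor.

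The second statement does not follow from the impossibility of recovering hyperedges. The labels have entropy $O(n)$, while there are about $nd/q$ hyperedges. An observation could reveal almost no hyperedge and still reveal every label. We therefore need an estimate with error $o(n)$, which is far smaller than the errors in counting the hypergraphs compatible with $A$. We obtain it from the additivity of $A$ over disjoint sets of hyperedges.

\subsection{Definitions and notations for hypergraphs}

Fix $q\geq 3$, and let $\cE$ be the set of $q$-subsets of $[n]$. We identify a $q$-uniform hypergraph with its set of hyperedges $G\subseteq\cE$, and write $G_e=\ind\{e\in G\}$ for its adjacency tensor.

\begin{definition}[Marginals]
For $2\leq j<q$, the \emph{marginal of order $j$} of $G$ is the array
\[ A^{(j)}_S=\#\{e\in G: S\subset e\},\qquad S\subset[n],\ |S|=j. \]
The marginal $A^{(2)}$ is the \emph{adjacency matrix}. We write $A$ when the order is clear.
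\end{definition}

\begin{definition}[Fiber and resampled hypergraph]
The \emph{fiber} of $A$ is the set of all hypergraphs with marginal $A$. The \emph{resampled hypergraph} $\tilde G$ is a uniformly random element of the fiber of the marginal of $G$.
\end{definition}

Observing $\tilde G$ is statistically equivalent to observing $A$, since each can be generated from the other. The marginal also determines the number of hyperedges, and the number of hyperedges containing any set of size at most $j$.

\subsection{Hypergraph stochastic block model}

Fix a probability vector $\pi$ on $[r]$ with positive entries, and a symmetric function $w:[r]^q\to\mathbb R$ with mean zero under $\pi^{\otimes q}$. Given $d=d(n)$, let $\beta=d/\binom{n}{q-1}$.

\begin{definition}[Hypergraph stochastic block model]
The labels $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given $\sigma$, each $e\in\cE$ belongs to $G$ independently, with the probability $p_e$ defined by
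\begin{equation}\label{eq:model}
\frac{p_e}{1-p_e}=\frac{\beta}{1-\beta}\exp\Big(\frac{w(\sigma_e)}{\sqrt d}\Big),\qquad \sigma_e=(\sigma_v)_{v\in e}.
\end{equation}
We denote by $P^w_\sigma$ the law of $G$ given $\sigma$, and by $\tilde P_\sigma$ the law of $\tilde G$ given $\sigma$.
\end{definition}

\begin{assumption}[Growing degree]\label{as:degree}
Throughout the paper, $d\to\infty$ and $\beta\to0$.
\end{assumption}

The average degree is $(1+o(1))d$, and
\begin{equation}\label{eq:pe}
p_e=\beta+\beta\,\frac{w(\sigma_e)+o(1)}{\sqrt d}.
\end{equation}
The factor $d^{-1/2}$ keeps the signal-to-noise ratio of order one, which is the scale of the weak reconstruction threshold.

The Hoeffding decomposition of $w$ is
\[ w(\sigma_e)=\sum_{\emptyset\neq T\subseteq e}w_{|T|}(\sigma_T), \]
where $w_k:[r]^k\to\mathbb R$ is symmetric and has mean zero under $\pi$ in each argument. We call $w_k$ the \emph{interaction of order $k$}, and write $w^{\leq j}$ for the sum restricted to $|T|\leq j$. The equal-degree assumption of \cite{SZ} corresponds to $w_1=0$. In that case, the nontrivial eigenvalues $\mu_i$ of the signal matrix of \cite{SZ}, divided by $\sqrt d$, converge to those of the kernel $w_2$ on $L^2(\pi)$. The Kesten-Stigum threshold is $(q-1)\mu_2^2=d$.

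\section{Main results}

\subsection{Random hypergraphs with a given marginal}

Define the critical degree
\[ d_j^*=n^{\,j-1-\frac{q-j}{\binom qj-1}},\qquad\text{so that}\qquad d_2^*=n^{\frac{q-1}{q+1}}. \]
Our first result says that the resampled hypergraph is close to a block model in the Kullback-Leibler divergence $D$, and identifies the tensor of that model.

\begin{theorem}[Law of the resampled hypergraph]\label{thm:main}
Let $2\leq j<q$.
\begin{enumerate}
\item[(i)] If $d/d_j^*\to0$, then $\E\,\KL{\tilde P_\sigma}{P_\sigma^{w}}=o(n)$.
\item[(ii)] If $d/d_j^*\to\infty$, then $\E\,\KL{\tilde P_\sigma}{P_\sigma^{w^{\leq j}}}=o(n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $w\neq w^{\leq j}$, then for typical $\sigma$ the two reference laws can be told apart with error $e^{-\Omega(n)}$. The two conclusions are then incompatible, so the order of magnitude of $d_j^*$ is exact.
\end{remark}

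\subsection{Reduction to a Gaussian model}

For $\ell\leq q$, let $Y^{(\ell)}$ be the collection of observations
\begin{equation}\label{eq:gauss}
Y_T=\sqrt{b_{|T|}}\;w_{|T|}(\sigma_T)+Z_T,\qquad T\subset[n],\ 1\leq|T|\leq\ell,\qquad b_k=\frac{(q-1)!}{(q-k)!\,n^{k-1}},
\end{equation}
where the $Z_T$ are independent standard Gaussian variables. This model does not depend on $d$. For an observation $X$, we write $\mu_X$ for the posterior law of $\sigma$ given $X$.

\begin{theorem}[Information carried by a marginal]\label{thm:gauss}
Consider any of the following three cases:
\begin{enumerate}
\item[(a)] $X=G$ and $\ell=q$;
\item[(b)] $X=A^{(j)}$, $d/d_j^*\to0$ and $\ell=q$;
\item[(c)] $X=A^{(j)}$, $d/d_j^*\to\infty$ and $\ell=j$.
\end{enumerate}
Let $Y=Y^{(\ell)}$. Then the mutual informations satisfy
\[ I(\sigma;X)=I(\sigma;Y)+o(n). \]
Moreover, let $\cS_n$ be any sets of pairs of labelings such that, for some $c>0$, $\mu_Y^{\otimes2}(\cS_n)\leq e^{-cn}$ with high probability. Then $\mu_X^{\otimes2}(\cS_n)\to0$ in probability.
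\end{theorem}

Two posterior samples have the same joint law as the true labeling and one posterior sample. The last statement can therefore be used to transfer both the possibility and the impossibility of reconstruction.

\subsection{Weak reconstruction from the adjacency matrix}

Consider two equal communities, labeled $\pm1$, with $w_1=0$. The general form of $w$ is then
\begin{equation}\label{eq:binary}
w(\sigma_e)=\sum_{T\subseteq e,\ |T|\geq2}c_{|T|}\prod_{v\in T}\sigma_v .
\end{equation}
Let $\lambda=(q-1)c_2^2$. This is the limit of $(q-1)\mu_2^2/d$, so the Kesten-Stigum threshold is $\lambda=1$. Write $R(\sigma,\tau)=\frac1n\sum_v\sigma_v\tau_v$. We say that \emph{weak reconstruction from $X$ is possible} if there are $\eta>0$ and a possibly randomized estimator $\hat\sigma(X)\in\{\pm1\}^n$ such that $|R(\sigma,\hat\sigma)|\geq\eta$ with high probability.

\begin{theorem}[Weak reconstruction]\label{thm:weak}
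In the model \eqref{eq:binary}, the following holds.
\begin{enumerate}
\item[(i)] Suppose $d/n^{(q-1)/(q+1)}\to\infty$. If $\lambda>1$, weak reconstruction from the adjacency matrix is possible. If $\lambda\leq1$, every estimator based on the adjacency matrix satisfies $R(\sigma,\hat\sigma)\to0$ in probability.
\item[(ii)] In each case of Theorem \ref{thm:gauss}, weak reconstruction from $X$ is possible if
\[ \sum_{k=2}^{\ell}\binom qk c_k^2>2q\log2 . \]
\end{enumerate}
\end{theorem}

\begin{example}[Symmetric HSBM]
Suppose $p_e$ depends only on whether $e$ is monochromatic, as in \cite{ACKZ,PZ}. Then $c_k=c_2$ for even $k$ and $c_k=0$ for odd $k$. For $\ell=q$, the condition in (ii) becomes
\[ \lambda>\lambda_q:=\frac{2q(q-1)\log 2}{2^{q-1}-1}. \]
We have $\lambda_q<1$ for $q\geq7$, in agreement with \cite{GP24}. For $\lambda\in(\lambda_q,1]$, the status of weak reconstruction is as follows.
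\begin{center}
\begin{tabular}{l|cc}
 & $d\ll n^{(q-1)/(q+1)}$ & $d\gg n^{(q-1)/(q+1)}$\\ \hline
adjacency tensor & possible & possible\\
adjacency matrix & possible & impossible
\end{tabular}
\end{center}
For $q\geq8$, the marginal of order four already beats the Kesten-Stigum threshold, even when $d\gg d_4^*$. Indeed, for $\ell=4$ the condition is $\lambda>48\log2/(12+(q-2)(q-3))$.
\end{example}

\subsection{Discussion}

\paragraph{The role of the signal matrix} In \cite{SZ}, the signal matrix governs the outliers of one operator. Theorem \ref{thm:gauss} gives it an algorithm-independent meaning. When $w_1=0$ and $d\gg d_2^*$, the information in the adjacency matrix depends on the tensor only through $w_2$, for any number of blocks. The model $Y^{(2)}$ is then a finite-rank spiked Wigner matrix. Formulas for the limiting mutual information of Gaussian matrix and tensor models can be found in \cite{DAM,LM,CMX}.

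\paragraph{The critical window} We do not treat $d\asymp d_j^*$. We expect that for $d=cd_j^*$ with $c$ large, the interactions of order above $j$ survive with a reduced signal-to-noise ratio.

\paragraph{Computational questions} Our results are information-theoretic, and the estimators in Theorem \ref{thm:weak} take exponential time. We do not decide whether a polynomial-time algorithm with access to the tensor can pass the Kesten-Stigum threshold. For two equal communities and $d\gg d_2^*$, we show that such an algorithm would have to use more than the adjacency matrix.

\subsection{Proof overview and technical novelties}

Section \ref{sec:prelim} collects notation and entropy inequalities. Section \ref{sec:structure} states two propositions on the fiber, one for each side of $d_j^*$. In Section \ref{sec:proofmain} we deduce Theorem \ref{thm:main} from them.

The main new step is the proof of Theorem \ref{thm:main}(ii). Its input, Proposition \ref{prop:dense}, is a variance bound for a hypergraph with no communities. Such a bound cannot be transferred to the block model by a change of measure, which would cost $e^{\Theta(n)}$. Instead, we write the block model as a disjoint union of layers. One layer absorbs all the low-order interactions. Each of the others is an Erd\H{o}s-R\'enyi hypergraph with a weak high-order perturbation, in which every hyperedge has a distinguished vertex. The chain rule reduces the divergence of such a layer to a sum of one-vertex terms. By additivity of $A$, each term can be bounded with the perturbation at all other vertices removed, and there the variance bound applies.

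Proposition \ref{prop:sparse} is proved in Section \ref{sec:local} by an exploration in the spirit of clique percolation \cite{BR}. Proposition \ref{prop:dense} is proved in Section \ref{sec:entropy} by an entropy argument. The idea of comparing a hypergraph with a posterior copy appears in \cite{BGPY}, and in the proof of the spread lemma in \cite{MNSZ}. Section \ref{sec:gauss} derives Theorem \ref{thm:gauss} by the Lindeberg method, as used in \cite{KM,DAM}. Theorem \ref{thm:weak} is proved in Appendix \ref{sec:weak} by standard moment arguments for Gaussian models; compare \cite{BMVVX}.

\section{Preliminaries}\label{sec:prelim}

We fix $j$ and write $A=A^{(j)}$. Unless stated otherwise, the constants $C,c>0$ depend only on $q,r,\pi,w$, and may change from line to line. We write $\Ent$ for Shannon entropy. Besides convexity, the chain rule and data processing, we use the following standard facts. First, $D\leq\log(1+\chi^2)\leq\chi^2$. Second, for any function $f$ and event $B$,
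\begin{equation}\label{eq:DV}
\E_\mu f\leq\KL{\mu}{\nu}+\log\E_\nu e^f,\qquad
\mu(B)\leq\frac{\KL{\mu}{\nu}+\log2}{\log(1/\nu(B))}.
\end{equation}
Third, if $X$ has law $\nu_\theta$ given a random parameter $\theta$, then for any law $\nu$,
\begin{equation}\label{eq:comp}
\E\,\KL{\nu_\theta}{\nu}=I(\theta;X)+\KL{\E\nu_\theta}{\nu}.
\end{equation}

Set
\[ K=\binom qj,\qquad a=\frac{q-j}{K-1},\qquad p=\beta n^{q-j},\qquad \omega=pn^{a}. \]
Then $\beta|\cE|\asymp nd$, the entries of $A$ have means of order $p$, and $\omega\asymp d/d_j^*$.

\begin{lemma}\label{lem:convex}
For $j\leq t\leq q$ we have $a\big(\binom tj-1\big)\leq t-j$, with strict inequality if $j<t<q$. Consequently,
\begin{equation}\label{eq:trace}
\beta n^{q-t}\leq\omega\,n^{-a\binom tj}=p^{\binom tj}\,\omega^{1-\binom tj}.
\end{equation}
\end{lemma}

\begin{proof}
Since $j\geq2$, the sequence $\binom tj-1$ is strictly convex for $t\geq j$. The first inequality is an equality at $t=j$ and $t=q$, so it is strict in between. For \eqref{eq:trace}, write $\beta n^{q-t}=\omega n^{-a}n^{-(t-j)}$.
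\end{proof}

\begin{definition}[Cliques and clusters]
A set $f\in\cE$ is a \emph{clique} if $A_S>0$ for every $j$-subset $S$ of $f$. Two cliques are adjacent if they share at least $j$ vertices. A \emph{cluster} is a connected component of cliques.
\end{definition}

Every hypergraph in the fiber of $A$ consists of cliques.

\section{Structure of the fiber}\label{sec:structure}

Below the critical degree, almost every hyperedge is alone in its cluster, and the other clusters are small.

\begin{proposition}\label{prop:sparse}
Suppose $\omega\to0$, and let the hyperedges of $G$ be present independently with probabilities at most $2\beta$. Then
\[ \E\sum_{\cC:\,|\cC|\geq2}|G\cap\cC|^2=o(nd), \]
where the sum is over clusters. The bound is uniform in the probabilities.
\end{proposition}

Above the critical degree, the marginal explains a vanishing fraction of the variance of the higher-order counts. We need this for hypergraphs restricted to an arbitrary dense subset of $\cE$.

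\begin{proposition}\label{prop:dense}
Suppose $\omega\to\infty$, and fix $\gamma>0$. Let $U\subseteq\cE$ satisfy $|U|\geq\gamma|\cE|$, and let $G\subseteq U$ contain each element of $U$ independently with probability $\beta$. Put
\[ N_T=\#\{e\in G:T\subseteq e\},\qquad M_T=\E[N_T\mid A]-\E N_T. \]
Then, uniformly in $U$,
\[ \sum_{j<|T|\leq q}\E M_T^2=o(nd). \]
\end{proposition}

For any $U$, dense or not, this sum is at most $\sum_T\operatorname{Var}(N_T)=O(nd)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

All hypergraphs in a fiber have the same number of hyperedges. By \eqref{eq:model}, the conditional law $P_\sigma^w(\,\cdot\mid A)$ therefore gives each $G'$ in the fiber a mass proportional to
\begin{equation}\label{eq:tilt}
\exp\Big(d^{-1/2}\sum_{e\in G'}w(\sigma_e)\Big).
\end{equation}

\subsection{Below the critical degree}

The marginal has the same law under $\tilde P_\sigma$ and $P^w_\sigma$. Hence $\KL{\tilde P_\sigma}{P^w_\sigma}$ is the expected divergence of the uniform law on the fiber from the law \eqref{eq:tilt}.

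All cliques containing a given $j$-set lie in one cluster. So the fiber is a Cartesian product over clusters, and both laws are product measures. For a cluster $\cC$ and any $G'$ in the fiber, the sum of $A_S$ over the $j$-sets contained in cliques of $\cC$ equals $K|G'\cap\cC|$. Thus $|G'\cap\cC|=|G\cap\cC|$, and the contribution $f_\cC$ of $\cC$ to the exponent in \eqref{eq:tilt} is at most $C|G\cap\cC|/\sqrt d$ in absolute value.

The divergence on the factor $\cC$ equals $\log\E e^{f_\cC-\E f_\cC}$, with expectations under the uniform law. By Hoeffding's lemma it is at most $C|G\cap\cC|^2/d$, and it vanishes if $|\cC|=1$. Proposition \ref{prop:sparse} now gives $\KL{\tilde P_\sigma}{P^w_\sigma}=o(n)$, uniformly in $\sigma$. This proves (i).

\subsection{A single layer}

From now on $\omega\to\infty$. For $v\in e$, define
\[ h_e^v=\sum_{T:\ v\in T\subseteq e,\ |T|>j}\frac{w_{|T|}(\sigma_T)}{|T|}. \]
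This function has mean zero in the variable $\sigma_v$, and
\begin{equation}\label{eq:sumh}
\sum_{v\in e}h_e^v=w(\sigma_e)-w^{\leq j}(\sigma_e).
\end{equation}

\begin{lemma}\label{lem:layer}
Fix $\gamma>0$ and $L\geq1$. Let $V\subset[n]$ and $U\subseteq\cE$ with $|U|\geq\gamma|\cE|$. Assume that each $e\in U$ has exactly one vertex in $V$, called its \emph{owner}, and that the set $U_v$ of elements owned by $v$ has size at most $\binom n{q-1}/L$. For $e\in U_v$, let $u_e=2qh_e^v/\sqrt d$.

Let $\nu_\sigma$ be the law of $A$ when each $e\in U$ is present independently with probability $\beta(1+u_e)$, and no other hyperedge is present. Let $\nu$ be its law when these probabilities equal $\beta$. Then, uniformly in $U$ and $V$,
\[ \E\,\KL{\nu_\sigma}{\nu}\leq\frac{C|V|}{L^2}+o(n), \]
where $C$ does not depend on $\gamma$ or $L$.
\end{lemma}

\begin{proof}
For every $v\in V$,
\begin{equation}\label{eq:small}
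\frac{\beta}{1-\beta}\sum_{e\in U_v}\|u_e\|_\infty^2\leq\frac CL.
\end{equation}
Let $\theta=\sigma_V$ and $\zeta=\sigma_{[n]\setminus V}$. Applying \eqref{eq:comp} conditionally on $\zeta$ gives
\begin{equation}\label{eq:two}
\E\,\KL{\nu_\sigma}{\nu}=I(\theta;A\mid\zeta)+\E\,\KL{\E_\theta\nu_\sigma}{\nu}.
\end{equation}

\emph{The second term.} By data processing, we may bound it by the corresponding divergence for the hypergraph itself. Given $\zeta$, the restrictions of the hypergraph to the sets $U_v$ are independent, and the law of each is a mixture over $\sigma_v$. Let $u_e'$ be defined as $u_e$, with an independent copy of $\sigma_v$. The $\chi^2$-divergence of this mixture from the product Bernoulli$(\beta)$ law satisfies
\[ 1+\chi^2=\E\Big[\prod_{e\in U_v}\Big(1+\frac{\beta u_eu'_e}{1-\beta}\Big)\,\Big|\,\zeta\Big]
\leq\E\Big[\exp\Big(\frac{\beta}{1-\beta}\sum_{e\in U_v}u_eu_e'\Big)\,\Big|\,\zeta\Big]\leq e^{C/L^2}. \]
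The last step is Hoeffding's lemma: the exponent is centered given $\zeta$, and is bounded by \eqref{eq:small}. So the second term of \eqref{eq:two} is at most $C|V|/L^2$.

\emph{Reduction of the first term to one vertex.} Write $\sigma_{-v}$ for the labels other than $\sigma_v$. Since the labels are independent, the chain rule gives
\[ I(\theta;A\mid\zeta)\leq\sum_{v\in V}I(\sigma_v;A\mid\sigma_{-v}). \]
Let $U'$ be a uniformly random subset of $U$, independent of $\sigma$. For a fixed $v$, generate the hyperedges independently given $(\sigma,U')$, with the following probabilities:
\[
\begin{array}{c|cc}
 & e\in U' & e\notin U'\\ \hline
e\in U_v & \beta(1+2u_e) & \beta\\
e\in U\setminus U_v & \beta & \beta(1+2u_e)
\end{array}
\]
Averaging over $U'$ recovers the required law. Write $A=A'+A''$, where $A'$ is the marginal of the hyperedges in $U'$. No element of $U\setminus U_v$ contains $v$. Hence, given $(\sigma_{-v},U')$, the array $A''$ is independent of $(\sigma_v,A')$, and
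\[ I(\sigma_v;A\mid\sigma_{-v})\leq I(\sigma_v;A'\mid\sigma_{-v},U'). \]

Let $\E_0$ refer to the null law, under which each element of $U'$ is present with probability $\beta$. This law does not depend on $v$ or $\sigma$. The density of the hypergraph on $U'$ with respect to it is
\[ \prod_{e\in U_v\cap U'}\Big(1+2u_e\frac{G_e-\beta}{1-\beta}\Big)=1+S_v+S_v', \]
where $S_v$ collects the terms of degree one in the variables $G_e-\beta$, and $S'_v$ those of higher degree. By orthogonality and \eqref{eq:small},
\[ \E_0 (S_v')^2\leq e^{4C/L}-1-4C/L=O(L^{-2}). \]
The density of $A'$ is the conditional expectation of this product given $A'$. By \eqref{eq:comp} and $D\leq\chi^2$,
\begin{equation}\label{eq:onevertex}
I(\sigma_v;A'\mid\sigma_{-v},U')\leq2\,\E_{\sigma,U'}\E_0\big(\E_0[S_v\mid A']\big)^2+\frac C{L^2}.
\end{equation}

\emph{The linear term.} Define $M_T$ as in Proposition \ref{prop:dense}, for the set $U'$. Every element of $U'$ that contains $v$ is owned by $v$, so
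\[ \E_0[S_v\mid A']=\frac{4q}{(1-\beta)\sqrt d}\sum_{T\ni v,\ j<|T|\leq q}\frac{w_{|T|}(\sigma_T)}{|T|}\,M_T. \]
In \eqref{eq:onevertex}, $\sigma$ is independent of the $M_T$, and the variables $w_{|T|}(\sigma_T)$ are orthogonal for distinct $T$. Therefore
\[ \sum_{v\in V}\E_{\sigma,U'}\E_0\big(\E_0[S_v\mid A']\big)^2\leq\frac Cd\,\E_{U'}\sum_{j<|T|\leq q}\E_0M_T^2=o(n). \]
Here we used Proposition \ref{prop:dense} on the event $|U'|\geq|U|/3$, which has probability $1-o(1)$, and the bound $O(nd)$ on its complement. Summing \eqref{eq:onevertex} over $v$ finishes the proof.
\end{proof}

\subsection{Above the critical degree}

The sum $\sum_{e\in G'}w^{\leq j}(\sigma_e)$ is determined by the marginal of $G'$. By \eqref{eq:tilt}, the conditional law of $P_\sigma^{w^{\leq j}}$ on each fiber is uniform. Hence $\KL{\tilde P_\sigma}{P_\sigma^{w^{\leq j}}}$ equals the divergence between the laws of $A$ in the \emph{full model} $P^w_\sigma$ and the \emph{truncated model} $P_\sigma^{w^{\leq j}}$.

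Fix an integer $L\geq2$, and split $[n]$ into parts $V_1,\dots,V_L$ whose sizes differ by at most one. Assign each $e\in\cE$ to a layer, independently of the other sets and of $\sigma$, as follows. With probability $1/2$, put $e$ in layer $0$. Otherwise choose $v\in e$ and $i\in[L]$ uniformly. If $v$ is the only vertex of $e$ in its part $V_l$, put $e$ in layer $(l,i)$; if not, put $e$ in layer $0$.

Given the layers and $\sigma$, we generate the hyperedges independently. A set $e$ in layer $(l,i)$, with $e\cap V_l=\{v\}$, is present with probability
\[ \beta\big(1+2qh_e^v/\sqrt d\big)\ \text{ in the full model},\qquad \beta\ \text{ in the truncated model}. \]
For a set in layer $0$, the probability in each model is chosen so that the average over the layer of $e$ has the value prescribed by that model. Layer $0$ has probability at least $1/2$, so these probabilities are $\beta(1+O(d^{-1/2}))$ and lie in $(0,1)$ for large $n$.

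The array $A$ is the sum of the marginals of the layers, which are independent given the assignment. By convexity and data processing, the divergence we want is at most the expected sum of the divergences of these marginals.

\emph{Layer $0$.} Suppose the vertices of $e$ lie in distinct parts. Each of them is chosen as $v$ with probability $1/(2q)$. By \eqref{eq:pe} and \eqref{eq:sumh}, the two probabilities of $e$ in layer $0$ differ by $o(\beta/\sqrt d)$. For the other sets $e$, which form a fraction $O(1/L)$ of $\cE$, they differ by $O(\beta/\sqrt d)$. The divergence between Bernoulli laws with parameters $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. Since $\beta|\cE|/d\leq n$, layer $0$ contributes at most $Cn/L+o(n)$.

\emph{The other layers.} By Chernoff's bound, with probability $1-o(1)$ every layer $(l,i)$ satisfies the assumptions of Lemma \ref{lem:layer}, with $V=V_l$ and some $\gamma=\gamma(L)>0$. On this event, after averaging over $\sigma$, these layers contribute at most
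\[ \sum_{l,i\in[L]}\Big(\frac{C|V_l|}{L^2}+o(n)\Big)=\frac{Cn}L+o(n). \]
On the complementary event they contribute $O(n)$, by the Bernoulli bound above.

Thus $\limsup_n\frac1n\E\,\KL{\tilde P_\sigma}{P_\sigma^{w^{\leq j}}}\leq C/L$. Letting $L\to\infty$ proves (ii). \qed

\section{Local analysis: proof of Proposition \ref{prop:sparse}}\label{sec:local}

Let $\cC(e)$ be the cluster of a hyperedge $e$. Since $\E|G|=O(nd)$, it suffices to show that, uniformly in $e$,
\begin{equation}\label{eq:goal}
\E\big[\,|\cC(e)|\,\ind\{|\cC(e)|\geq2\}\,\big|\,e\in G\big]\to0.
\end{equation}

\paragraph{Exploration process} We keep a list of hyperedges, initially $\{e\}$, and denote their union by $W$. A $j$-set is \emph{covered} if it lies in a listed hyperedge. Covered sets are numbered in order of first appearance, with ties broken lexicographically.

While there is a clique $f$ with $j\leq|f\cap W|<q$, we choose one. We then add to the list a minimal family of hyperedges of $G$ that covers the uncovered $j$-subsets of $f$. This adds between $1$ and $K$ hyperedges, none listed before, and afterwards $f\subseteq W$.

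A step is \emph{regular} if $f\cap W$ is a covered $j$-set, which we call its \emph{base}. Whenever a regular step is available, we take one whose base has the smallest number. Since $W$ only grows, a covered set that is not the base of an available step never becomes one. So the bases of successive regular steps have nondecreasing numbers.

When the process stops, every clique of $\cC(e)$ lies in $W$, by connectivity. If it stops after $s$ steps, then $|\cC(e)|\leq(C(s+1))^q$, and $|\cC(e)|=1$ if $s=0$.

\paragraph{Number of steps} Let $1\leq s\leq\log^2n$. We bound the probability of at least $s$ steps by a union bound over histories, giving weight $2\beta$ to each added hyperedge. There are at most $C^s$ ways to choose which steps are regular, together with the nondecreasing sequence of their bases.

Consider a step with a given clique $f$, in which at least $k'\geq1$ of its $j$-subsets must be covered. If the added hyperedges meet $f$ in $t_1,t_2,\dots$ vertices, then $\sum_i\binom{t_i}j\geq k'$. There are boundedly many choices for these intersections, and at most $n^{q-t_i}$ ways to complete the $i$-th one. By \eqref{eq:trace} and $\omega\leq1$, the total weight of these choices is at most $C\omega n^{-ak'}$.

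For a regular step with a given base, there are at most $n^{q-j}$ choices of $f$, and $k'=K-1$. The weight is at most $C\omega n^{q-j-a(K-1)}=C\omega$.

For an irregular step with $|f\cap W|=k$, there are at most $|W|^qn^{q-k}$ choices of $f$. If $k=j$, then $k'=K$ and the weight is at most $C|W|^qn^{-a}$. If $j<k<q$, then $k'=K-\binom kj$ and the weight is at most
\[ C|W|^q\,n^{a\left(\binom kj-1\right)-(k-j)}. \]
The exponent is negative by Lemma \ref{lem:convex}. Since $|W|=O(\log^2n)$, an irregular step has weight at most $n^{-c}$.

The probability of at least $s$ steps is therefore at most $\varepsilon_n^s$, where $\varepsilon_n=C(\omega+n^{-c})\to0$. The left side of \eqref{eq:goal} is at most
\[ \sum_{s\geq1}(C(s+1))^q\varepsilon_n^s+n^q\varepsilon_n^{\lfloor\log^2n\rfloor}, \]
which tends to zero. \qed

\section{Entropy estimates: proof of Proposition \ref{prop:dense}}\label{sec:entropy}

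It suffices to treat an arbitrary sequence of sets $U$. By passing to subsequences, we may assume that $p$ is bounded or that $p\to\infty$. In this section, constants may also depend on $\gamma$ and, in the first case, on $\sup p$. Let $m=\beta|U|\asymp nd\asymp n^jp$. For $j<k\leq q$, put $\alpha_k=\beta n^{q-k}$. Then $\E N_T\leq\alpha_{|T|}$ and $n^k\alpha_k\asymp m$.

A variable in $\{0,1,2,\dots\}$ with mean $y$ has entropy at most $\varphi(y)=(1+y)\log(1+y)-y\log y$, and $\varphi$ is concave. Since $\sum_S\E A_S=Km$, subadditivity gives
\begin{equation}\label{eq:entA}
\Ent(A)\leq\binom nj\varphi(\bar p),\qquad \bar p=\frac{Km}{\binom nj}\asymp p.
\end{equation}

\subsection{The case of bounded $p$}

Let $G'$ be a copy of $G$ that is conditionally independent of $G$ given $A$. We have $\Ent(G)\geq m\log(1/\beta)$, and \eqref{eq:entA} gives $\Ent(A)\leq Km\log(1/p)+Cm$. Hence
\begin{equation}\label{eq:lower}
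\Ent(G'\mid G)=\Ent(G)-\Ent(A)\geq m\log\frac{p^K}\beta-Cm.
\end{equation}

Call a clique \emph{marked} if it shares more than $j$ vertices with some hyperedge of $G$. Let $B$ be the number of cliques, $B_1$ the number of marked cliques, and $J$ the number of marked cliques in $G'$.

If $f$ is a clique, there are at most $K+1$ distinct hyperedges that meet $f$ in $t_1,t_2,\ldots\geq j$ vertices, with $\sum_i\binom{t_i}j\geq K$. If $f$ is marked, we can also require that some $t_i>j$. By \eqref{eq:trace} and the boundedness of $p$,
\[ \prod_i\beta n^{q-t_i}\leq Cp^K\prod_i\omega^{1-\binom{t_i}j}. \]
A union bound gives
\[ \E B\leq Cn^qp^K,\qquad \E B_1\leq Cn^qp^K/\omega. \]

Let $z=\beta/p^K$. Give weight $z_f=z$ to unmarked cliques and $z_f=\omega z$ to marked cliques. Given $G$, consider the law on sets of cliques whose mass is proportional to the product of the weights. Its normalizing constant is $\prod_f(1+z_f)\leq\exp(zB+\omega zB_1)$. Entropy is at most cross-entropy with respect to this law, and $\E|G'|=m$, so
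\[ \Ent(G'\mid G)\leq m\log\frac1z-\E J\log\omega+z\,\E B+\omega z\,\E B_1\leq m\log\frac{p^K}\beta-\E J\log\omega+Cm. \]
Comparing with \eqref{eq:lower}, we find $\E J\leq Cm/\log\omega=o(m)$.

Fix $k>j$, and let $N'_T$ be the counts of $G'$. Then $\E M_T^2\leq\E N_TN_T'$, and
\[ \sum_{|T|=k}N_TN'_T\leq\binom qkJ+\sum_{|T|=k}N'_TN_T\ind\{N_T\geq2\}. \]
Here $\alpha_k\leq p/n\to0$. Thus $\E (N'_T)^2\leq2\alpha_k$, and $\E N_T^2\ind\{N_T\geq2\}\leq2\E N_T(N_T-1)\leq2\alpha_k^2$. By the Cauchy-Schwarz inequality, the last sum has expectation at most $2n^k\alpha_k^{3/2}=o(m)$. This proves the proposition when $p$ is bounded.

\subsection{The case $p\to\infty$}

Now \eqref{eq:entA} gives
\begin{equation}\label{eq:entsmall}
\Ent(A)\leq Cn^j\log p=o\big(\min(m,n^{j+1})\big).
\end{equation}
Fix $k>j$ and write $\alpha=\alpha_k$. The variables $G_e$ are independent, and each $e$ contains $\binom qk$ sets of size $k$. Shearer's inequality \cite{CGFS}, applied conditionally on $A$, gives
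\begin{equation}\label{eq:shearer}
\sum_{|T|=k}I(N_T;A)\leq\sum_{|T|=k}I\big((G_e)_{e\supseteq T};A\big)\leq\binom qk\Ent(A).
\end{equation}

Let $D_T$ be the divergence of the conditional law of $N_T$ given $A$ from its unconditional law, so that $\E D_T=I(N_T;A)$. For $|t|\leq1$ we have $\log\E e^{t(N_T-\E N_T)}\leq\alpha t^2$. By \eqref{eq:DV}, $D_T\geq tM_T-\alpha t^2$. The choice $t=M_T/(2\alpha+|M_T|)$ yields
\[ M_T^2\leq2(2\alpha+|M_T|)D_T. \]
Also, $\E M_T^4\leq\E(N_T-\E N_T)^4\leq\alpha+3\alpha^2$. For $b\geq1$, split according to whether $|M_T|\leq b(1+\alpha)$. This gives
\[ \E M_T^2\leq6b(1+\alpha)\,I(N_T;A)+\frac{3\alpha}{b^2}. \]
Summing over $T$, and using \eqref{eq:shearer} and $n^k\alpha\asymp m$, we get
\[ \frac1m\sum_{|T|=k}\E M_T^2\leq Cb\,\Ent(A)\Big(\frac1m+\frac1{n^k}\Big)+\frac C{b^2}. \]
The first term tends to zero by \eqref{eq:entsmall}. Letting $b\to\infty$ completes the proof. \qed

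\section{Proof of Theorem \ref{thm:gauss}}\label{sec:gauss}

Let $g=w^{\leq\ell}$, and in case (a) put $\tilde G=G$. In all three cases the posterior law of $\sigma$ given $\tilde G$ is $\mu_X$, and by Theorem \ref{thm:main},
\begin{equation}\label{eq:close}
\E\,\KL{\tilde P_\sigma}{P^g_\sigma}=o(n).
\end{equation}

Let $\cT$ be the set of labelings in which each type $i$ occurs between $n\pi_i-n^{2/3}$ and $n\pi_i+n^{2/3}$ times. Since $\dP(\sigma\in\cT)\to1$, conditioning on $\cT$ changes both mutual informations by $o(n)$. It also preserves \eqref{eq:close}. The posterior mass of $\cT$ tends to one in probability, so it suffices to prove the statement about $\cS_n$ under this conditioning too. We therefore use the conditioned prior, denoted by $\rho$.

For $\tau\in\cT$, let $\Lambda_\tau(G)$ be the log-likelihood ratio of $P^g_\tau$ with respect to $P^0_\tau$. Let $\Lambda_\tau(Y)$ be the log-likelihood ratio of \eqref{eq:gauss}, with labeling $\tau$, with respect to pure noise. For a nonempty $\cS\subseteq\cT^2$, define in both models
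\[ F_\cS=\log\sum_{(\tau,\tau')\in\cS}\rho(\tau)\rho(\tau')\,e^{\Lambda_\tau+\Lambda_{\tau'}}. \]

\begin{lemma}\label{lem:lindeberg}
Let $\E_\sigma$ denote expectation given $\sigma$, with $G\sim P_\sigma^g$. Uniformly in $\sigma\in\cT$ and $\cS$,
\[ \E_\sigma F_\cS(G)=\E_\sigma F_\cS(Y)+o(n). \]
In both models, $\log\E_\sigma\exp\big(t(F_\cS-\E_\sigma F_\cS)\big)\leq Ct^2n$ for $|t|\leq1$.
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:Gamma}
\Gamma(\tau,\tau')=\sum_{1\leq|T|\leq\ell}b_{|T|}\,w_{|T|}(\tau_T)\,w_{|T|}(\tau'_T).
\end{equation}
Given $\sigma$, the field $\Lambda_\tau(Y)$ is Gaussian, with mean $\Gamma(\sigma,\tau)-\frac12\Gamma(\tau,\tau)$ and covariance $\Gamma$. Uniformly on $\cT^2$,
\begin{equation}\label{eq:kernel}
\frac\beta d\sum_{e\in\cE}g(\tau_e)g(\tau'_e)=\Gamma(\tau,\tau')+o(n).
\end{equation}
To see this, expand both factors over subsets $T,T'$ of $e$. If $T\neq T'$, some vertex occurs in only one factor, and the average over that vertex is $O(n^{-1/3})$. The terms $T=T'$ of size $k$ have coefficient $\binom{n-k}{q-k}/\binom n{q-1}=b_k(1+O(1/n))$.

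For the hypergraph,
\[ \Lambda_\tau(G)=\sum_e\Big(\frac{G_e\,g(\tau_e)}{\sqrt d}-\log\big(1-\beta+\beta e^{g(\tau_e)/\sqrt d}\big)\Big). \]
A Taylor expansion, together with \eqref{eq:pe} and \eqref{eq:kernel}, gives
\[ \Lambda_\tau(G)=\sum_e(G_e-\E_\sigma G_e)\frac{g(\tau_e)}{\sqrt d}+\Gamma(\sigma,\tau)-\frac12\Gamma(\tau,\tau)+o(n), \]
with a deterministic and uniform error. The random sum has covariance $\Gamma+o(n)$.

Replace the variables $G_e-\E_\sigma G_e$, one at a time, by centered Gaussian variables of the same variance. The third derivative of $F_\cS$ in each variable is $O(d^{-3/2})$, and the third absolute moments are $O(\beta)$. So the expectation changes by $O(\beta|\cE|d^{-3/2})=O(n/\sqrt d)$. We are left with two Gaussian fields whose means and covariances differ uniformly by $o(n)$. The absolute values of the second derivatives of $x\mapsto\log\sum_ie^{x_i}$ sum to at most $2$. Gaussian interpolation therefore shows that the two expectations of $F_\cS$ differ by $o(n)$.

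Changing one variable $G_e$ changes $F_\cS(G)$ by at most $C/\sqrt d$. The Doob martingale thus has increments $(G_e-\E_\sigma G_e)\Delta_e$, with $\Delta_e$ predictable and $|\Delta_e|\leq C/\sqrt d$. Each contributes at most $Ct^2\beta/d$ to the logarithmic moment generating function, and the total is at most $Ct^2n$. In the Gaussian model, the bound holds because $F_\cS(Y)$ is a $C\sqrt n$-Lipschitz function of the noise.
\end{proof}

Apply \eqref{eq:DV} to $t|F_\cS-\E_\sigma F_\cS(G)|$, and let $t\to0$ slowly. By \eqref{eq:close} and Lemma \ref{lem:lindeberg},
\begin{equation}\label{eq:transfer}
\E\big|F_\cS(\tilde G)-\E_\sigma F_\cS(Y)\big|=o(n),\qquad \E\big|F_\cS(Y)-\E_\sigma F_\cS(Y)\big|=o(n).
\end{equation}
These bounds remain valid if $\cS$ depends on $\sigma$.

Let $\hat\mu(\tau)$ be the probability law proportional to $\rho(\tau)e^{\Lambda_\tau(\tilde G)}$. It is the posterior one would compute if $\tilde G$ had law $P^g_\sigma$. The chain rule for the joint law of $(\sigma,\tilde G)$ and \eqref{eq:close} give
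\begin{equation}\label{eq:post}
\E\,\KL{\mu_X}{\hat\mu}=o(n).
\end{equation}
Consequently,
\[ I(\sigma;X)=\E\log\frac{\hat\mu(\sigma)}{\rho(\sigma)}+o(n). \]
Now $2\log\hat\mu(\sigma)=F_{\{(\sigma,\sigma)\}}(\tilde G)-F_{\cT^2}(\tilde G)$, and the same identity holds for $\mu_Y$ with $Y$ in place of $\tilde G$. So \eqref{eq:transfer} gives $I(\sigma;X)=I(\sigma;Y)+o(n)$.

Finally, we may assume that $\cS_n$ is a nonempty subset of $\cT^2$. Since $\log\hat\mu^{\otimes2}(\cS_n)=F_{\cS_n}(\tilde G)-F_{\cT^2}(\tilde G)$, the hypothesis and \eqref{eq:transfer} show that $\hat\mu^{\otimes2}(\cS_n)\leq e^{-cn/2}$ with high probability. On that event, \eqref{eq:DV} gives
\[ \mu_X^{\otimes2}(\cS_n)\leq\frac{2\KL{\mu_X}{\hat\mu}+\log2}{cn/2}, \]
which tends to zero in probability by \eqref{eq:post}. \qed

\appendix

\section{Proof of Theorem \ref{thm:weak}}\label{sec:weak}

We work in the Gaussian model with the uniform prior on $\{\pm1\}^n$, and write $\E_0$ for expectation under pure noise. For the model \eqref{eq:binary}, the kernel \eqref{eq:Gamma} is
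\[ \Gamma(\tau,\tau')=n\,\xi\big(R(\tau,\tau')\big)+O(1),\qquad \xi(x)=\frac1q\sum_{k=2}^\ell\binom qkc_k^2x^k. \]
For independent uniform labelings $\tau,\tau'$, let
\[ \mathcal Z=\E_\tau e^{\Lambda_\tau(Y)},\qquad \mathcal Z_\cS=\E_{\tau,\tau'}\big[e^{\Lambda_\tau(Y)+\Lambda_{\tau'}(Y)}\ind_\cS\big]. \]
Then $\mathcal Z$ is the density of $Y$ with respect to pure noise, $\mu_Y^{\otimes2}(\cS)=\mathcal Z_\cS/\mathcal Z^2$, and
\begin{equation}\label{eq:second}
\E_0\mathcal Z_\cS\leq C\,\E_{\tau,\tau'}\big[e^{n\xi(R(\tau,\tau'))}\ind_\cS\big].
\end{equation}

\paragraph{Impossibility} Let $\ell=2$, so that $\xi(x)=\lambda x^2/2$, and suppose $\lambda\leq1$. Fix $\eta>0$ and take $\cS=\{|R|>\eta\}$. Chernoff's bound gives $\dP(R(\tau,\tau')=x)\leq\exp(-n(x^2/2+x^4/12))$. Since $\mathcal Z_\cS\leq\mathcal Z^2$,
\[ \E\,\mu_Y^{\otimes2}(\cS)=\E_0\frac{\mathcal Z_\cS}{\mathcal Z}\leq\big(\E_0\mathcal Z_\cS\big)^{1/2}\leq C\sqrt{n+1}\,e^{-n\eta^4/24}. \]
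By Markov's inequality and Theorem \ref{thm:gauss}, two independent samples $\sigma',\sigma''$ from $\mu_A$ satisfy $\E R(\sigma',\sigma'')^2\to0$. For any estimator $\hat\sigma$ based on $A$, the Cauchy-Schwarz inequality gives
\[ \E R(\sigma,\hat\sigma)^2=\frac1{n^2}\sum_{u,v}\E\big[\hat\sigma_u\hat\sigma_v\,\E[\sigma_u\sigma_v\mid A]\big]\leq\big(\E R(\sigma',\sigma'')^2\big)^{1/2}\to0. \]

\paragraph{Possibility} We have
\[ \E\log\mathcal Z=\frac n2\,\xi(1)-I(\sigma;Y)+O(1). \]
Under the condition in (ii), this is at least $3\delta n$ for some $\delta>0$ and all large $n$, because $I(\sigma;Y)\leq n\log2$.

The same holds when $\ell=2$ and $\lambda>1$. In that case the informative observations are $Y_{uv}=\sqrt{\lambda/n}\,\sigma_u\sigma_v+Z_{uv}$. For this model, Deshpande, Abbe and Montanari \cite{DAM} proved that $I(\sigma;Y)/n$ converges, and that for $\lambda>1$ the limit is strictly smaller than $\lambda/4=\xi(1)/2$.

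By sign symmetry, the law of $\log\mathcal Z$ given $\sigma$ does not depend on $\sigma$. Gaussian concentration then gives $\mathcal Z\geq e^{2\delta n}$ with high probability. Choose $\eta>0$ with $\xi(\eta)<\delta$, and take $\cS=\{|R|\leq\eta\}$. By \eqref{eq:second},
\[ \E[\mathcal Z_\cS/\mathcal Z]=\E_0\mathcal Z_\cS\leq Ce^{n\xi(\eta)}. \]
So $\mathcal Z_\cS/\mathcal Z\leq e^{\delta n}$, and hence $\mu_Y^{\otimes2}(\cS)\leq e^{-\delta n}$, with high probability. Theorem \ref{thm:gauss} gives $\E\,\mu_X^{\otimes2}(\cS)\to0$. A sample $\hat\sigma$ from $\mu_X$ therefore satisfies $|R(\sigma,\hat\sigma)|>\eta$ with high probability. \qed

\end{document}
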